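# A Sharp Mean Value Theorem for Tangentially Convex Mappings on Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** The mean value theorem of Martínez-Legaz, which concerns one tangentially convex function on a segment, is extended to $m$ functions on a compact convex set of any dimension $d\ge1$. If the functions are continuous on the set and tangentially convex on its relative interior, then their mean slope, a matrix determined by their boundary values, is a convex combination of $md$ matrices of tangential subgradients, projected onto the directions of the set. If only $r$ linear functionals of the mean slope are to be represented, $r$ points suffice. The number $md$ is optimal for every such set. No Lipschitz or integrability condition is imposed. In particular, the continuity assumption on the derivative is removed from McLeod's $m$-point mean value theorem for differentiable curves in $\mathbb R^m$.

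**Keywords** Mean value theorem · Tangential convexity · Tangential subdifferential · Darboux property · Carathéodory number · Divergence

**Mathematics Subject Classification (2020)** 26B25 · 49J52 · 26B20 · 52A35

## 1 Introduction

A function is tangentially convex at a point when its directional derivative there is finite and convex in the direction. Gâteaux differentiable functions, finite convex functions and their sums have this property. Martínez-Legaz [14, Theorem 6] proved that, if $f$ is continuous on a convex set and tangentially convex at its nonextreme points, then for any two different points $a,b$ of the set one has
$$f(b)-f(a)=\langle x^*,b-a\rangle$$
for some tangential subgradient $x^*$ at a point of $]a,b[$. Related scalar equalities are due to Wegge [21], Lebourg [11] and Hiriart-Urruty [9].

This paper shows that the same hypotheses give an exact equality for several functions and several directions at once. The segment is replaced by a compact convex set $C$ of dimension $d\ge1$, the function by a mapping $F=(f_1,\dots,f_m)$, and the difference quotient by the mean slope of $F$ over $C$, which is a boundary integral. Theorem 9 represents the mean slope by tangential subgradients at $md$ points, and any $r$ linear functionals of it by subgradients at $r$ points. The case $m=d=1$ is the theorem of [14], and Proposition 11 shows that the number of points cannot be reduced.

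The closest earlier result is that of McLeod [15]; see also [10]. For a differentiable curve in $\mathbb R^m$, he obtained a representation with $m+1$ values of the derivative, and with $m$ values under an additional continuity assumption on the derivative. Similarly, the means of $r$ integrable functions can be represented with $r+1$ points (Richter [19]), and with $r$ points if the functions are continuous on a path connected space (Merkle [16]). For continuously differentiable mappings, the representation in Theorem 9 follows from this fact and the divergence theorem. The saving of one point, which is what leaves a single point in the classical theorem, rests there on Fenchel's refinement of Carathéodory's theorem for connected sets [7, 8].

Two obstacles arise for tangentially convex mappings. First, they need not be Lipschitz, even pointwise, so Pfeffer's divergence theorem for pointwise Lipschitz fields [17] is not available. Cohen's version of Green's theorem [3] needs no such condition, but it is planar. Second, the set of subgradients need not be connected. Malý [13] proved connectedness for gradients of Fréchet differentiable real valued functions, but it fails for differentiable plane curves and for continuous Gâteaux differentiable functions on $\mathbb R^3$ [4]. Lemma 5 deals with the first obstacle and Proposition 6 with the second. I have not found Theorem 9 in the literature, even for differentiable curves in $\mathbb R^m$ with general $m$, or for one continuous Gâteaux differentiable function with general $d$.

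Definitions are collected in Section 2. Section 3 establishes a Darboux type property of tangential subdifferentials. Section 4 proves the mean value theorem, its optimality and a corollary of Cauchy type. Section 5 gives a one-point theorem for the divergence and a version in which the points lie in different prescribed sets.

## 2 Preliminaries

The first definition follows [14].

**Definition 1** A function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, finite at $x$, is *tangentially convex* at $x$ if
$$f'(x,u):=\lim_{t\to0^+}\frac{f(x+tu)-f(x)}t$$
exists in $\mathbb R$ for all $u\in\mathbb R^n$ and is convex in $u$. Its *tangential subdifferential* is then
$$\partial_Tf(x):=\{x^*\in\mathbb R^n:\langle x^*,u\rangle\le f'(x,u)\ \ \forall u\in\mathbb R^n\}.$$

This set is nonempty, compact and convex, with support function $f'(x,\cdot)$. A mapping $F=(f_1,\dots,f_m)$ is called tangentially convex when its components are. In that case $\partial_TF(x)$ denotes the set of $m\times n$ matrices whose $i$-th row belongs to $\partial_Tf_i(x)$ for each $i$, and $\partial_TF(X):=\bigcup_{x\in X}\partial_TF(x)$. If $\partial_TF(x)$ is a singleton, its element is the Gâteaux derivative $\nabla F(x)$.

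**Definition 2** Let $C\subseteq\mathbb R^n$ be a compact convex set of dimension $d\ge1$, with relative interior $ri\,C$ and relative boundary $rbd\,C$. The *mean slope* of a continuous mapping $F:C\to\mathbb R^m$ is the $m\times n$ matrix
$$M_CF:=\frac1{\mathcal H^d(C)}\int_{rbd\,C}F\,\nu^\top\,d\mathcal H^{d-1}.$$
Here $\mathcal H^k$ is Hausdorff measure and $\nu$ is the outer unit normal within the affine hull of $C$.

The orthogonal projection onto the linear span of $C-C$ is denoted by $\Pi_C$. For smooth $F$, the divergence theorem shows that $M_CF$ is the average of $\nabla F\,\Pi_C$ over $C$. For $C=[a,b]$, one has
$$(M_CF)(b-a)=F(b)-F(a).\tag{1}$$

The following notion will replace connectedness.

**Definition 3** A nonempty subset of a Euclidean space is *unsplittable* if, whenever it is covered by a family of pairwise disjoint open convex sets, it is contained in one of them.

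Taking preimages, one sees that affine images of unsplittable sets are unsplittable.

Matrices carry the inner product $\langle B,A\rangle=\operatorname{tr}(B^\top A)$, and $\Delta_r:=\{\lambda\in\mathbb R^r_+:\sum_k\lambda_k=1\}$. A *density* in an open set $\Omega\subseteq\mathbb R^n$ is a nonnegative function $\chi\in C_c^\infty(\Omega)$ with integral $1$. For continuous $F:\Omega\to\mathbb R^m$, we write
$$DF[\chi]:=-\int F\,(\nabla\chi)^\top,\qquad \chi_{x,t}(y):=t^{-n}\chi\Big(\frac{y-x}t\Big).$$
Thus $DF$ is the distributional derivative of $F$.

## 3 A Darboux Type Theorem

Throughout this section, $\Omega\subseteq\mathbb R^n$ is a nonempty open set, and $F:\Omega\to\mathbb R^m$ is continuous and tangentially convex on $\Omega$. The first lemma recovers a tangential subgradient from the distributional derivative.

**Lemma 4**

(i) *The derivative $\nabla F(x)$ exists for almost every $x\in\Omega$.*

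(ii) *Let $x\in\Omega$. Every nonempty open set $U\subseteq\mathbb R^n$ contains an open ball $U'$ on which the quotients $F_t(u):=(F(x+tu)-F(x))/t$ are uniformly bounded for small $t>0$. For every density $\chi$ in $U'$, the matrices $DF[\chi_{x,t}]$ converge to an element of $\partial_TF(x)$ as $t\to0^+$.*

*Proof* (i) If a function of one variable has both one-sided derivatives everywhere, they agree outside a countable set [20, Chapter IX]. The functions $f_i'(\cdot,\pm e_j)$ are Borel, so Fubini's theorem gives $f_i'(x,e_j)=-f_i'(x,-e_j)$ for all $i,j$ and almost every $x$. At such a point, every entry of a matrix in $\partial_TF(x)$ is uniquely determined.

(ii) Take a closed ball $U_0\subseteq U$ and $\tau>0$ with $x+[0,\tau]U_0\subseteq\Omega$. For each $u\in U_0$, the mapping $t\mapsto F_t(u)$ is continuous on $]0,\tau]$ and has a finite limit at $0$. Hence the closed sets
$$\{u\in U_0:\|F_t(u)\|\le k\ \ \forall t\in\,]0,\tau]\},\qquad k\in\mathbb N,$$
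cover $U_0$. By Baire's theorem, one of them contains an open ball $U'$.

For a density $\chi$ in $U'$, we have $DF[\chi_{x,t}]=-\int F_t\,(\nabla\chi)^\top$. By dominated convergence, the $i$-th row of this matrix tends to
$$-\int f_i'(x,u)\,\nabla\chi(u)\,du=\int\chi(u)\,\nabla_uf_i'(x,u)\,du.$$
The support function $f_i'(x,\cdot)$ is Lipschitz and its gradients belong to the compact convex set $\partial_Tf_i(x)$. So does the last integral. □

The next lemma goes in the opposite direction. Its use of Baire category follows the proof of the Looman–Menchoff theorem (see [3, 20]). The difficulty here is that the quotients are controlled only on a cone of directions, and a cutoff function adapted to that cone is needed.

**Lemma 5** *If $K\subseteq\mathbb R^{m\times n}$ is closed and convex and $\nabla F(x)\in K$ for almost every $x\in\Omega$, then $DF[\chi]\in K$ for every density $\chi$ in $\Omega$.*

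*Proof* It suffices to treat a closed half-space. After subtracting a linear mapping from $F$, we may take $K=\{A:\langle B,A\rangle\ge0\}$. Set $V:=B^\top F$ and $\mu:=\operatorname{div}V$, in the sense of distributions, so that $\mu(\chi)=\langle B,DF[\chi]\rangle$. We have to prove that $\mu\ge0$. Let $P$ be the complement in $\Omega$ of the largest open set on which $\mu\ge0$, and suppose that $P\ne\emptyset$.

*Step 1: localization.* For an invertible rational $n\times n$ matrix $R$ and $k\in\mathbb N$, let $P_{R,k}$ be the set of $x\in P$ such that
$$\|V(x+Rh)-V(x)\|\le k\|h\|_\infty\quad\text{whenever }h\in[0,1/k]^n\text{ and }x+Rh\in\Omega.$$
These sets are closed in $P$. They also cover $P$. Indeed, given $x$, choose the columns of $R$ in a ball $U'$ provided by Lemma 4(ii), and observe that $Rh\in(\sum_jh_j)U'$ for nonzero $h\ge0$. By Baire's theorem, some $P_{R,k}$ contains a nonempty relatively open subset of $P$.

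Replacing $F$ by $F\circ R$ and $B$ by $B(R^{-1})^\top$ replaces $V$ by $R^{-1}V\circ R$, and affects neither the hypothesis nor the conclusion. After increasing $k$, we may therefore assume that $R$ is the identity. We obtain a small open coordinate cube $Q$, meeting $P$ and with closure in $\Omega$, such that
$$\|V(y)-V(x)\|\le k\|y-x\|_\infty\qquad(x\in P\cap Q,\ y\in Q,\ x\le y),$$
where the order is coordinatewise.

Comparing two points of $P\cap Q$ with their coordinatewise maximum, we see that $V$ is Lipschitz on $P\cap Q$. Let $\widetilde V$ be a Lipschitz extension of this restriction to $\mathbb R^n$, and put $G:=V-\widetilde V$. For some $c>0$, we have $|\operatorname{div}\widetilde V|\le c$ and
$$\|G(y)\|\le c\|y-x\|_\infty\qquad(x\in P\cap Q,\ y\in Q,\ x\le y).\tag{2}$$
In particular, $\operatorname{div}G\ge-c$ on $Q\setminus P$.

*Step 2: a lower bound on all of $Q$.* Fix a density $\chi$ in $Q$ and a compact cube $Q'\subseteq Q$ whose interior contains $\operatorname{supp}\chi$. For small $\delta>0$, the sets
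$$Y:=\{y\in Q':\|G(y)\|\ge2c\delta\},\qquad O:=Y-[0,\delta]^n$$
are compact subsets of $Q$, and $O\cap P=\emptyset$ by (2). The compact set $\{y\in\operatorname{supp}\chi:\|G(y)\|\ge3c\delta\}$ lies in the interior of $O$. A sufficiently fine mollification $\eta$ of the characteristic function $1_O$ therefore equals $1$ near this set, belongs to $C_c^\infty(Q\setminus P)$, and satisfies $0\le\eta\le1$. From the identity
$$\nabla\chi=\nabla(\chi\eta)+(1-\eta)\nabla\chi-\chi\nabla\eta$$
we get
$$-\int\langle G,\nabla\chi\rangle\ \ge\ -c-3c\delta\int\|\nabla\chi\|-3c\sum_{j=1}^n\delta\int\chi\,|\partial_j\eta|.\tag{3}$$

Every line parallel to $e_j$ meets $O$ in a union of closed intervals of length $\delta$. Hence $1_O$ has variation at most $2$ on each segment of length $\delta$ parallel to $e_j$. The same holds for $\eta$, which is an average of translates of $1_O$. Consequently,
$$\delta\int\chi\,|\partial_j\eta|=\int\!\!\int_0^\delta(\chi\,|\partial_j\eta|)(x+te_j)\,dt\,dx\le2\int\max_{0\le t\le\delta}\chi(x+te_j)\,dx.$$
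The last expression tends to $2$ as $\delta\to0^+$. Thus (3) gives $\operatorname{div}G\ge-(1+6n)c$ on $Q$, and so $\mu\ge-(2+6n)c$ on $Q$.

*Step 3: conclusion.* Nonnegative distributions are Radon measures. By Step 2, on $Q$ we can write $\mu=w\,dx+\mu_s$, with $w$ locally integrable and $\mu_s$ singular and nonnegative. Almost every $x\in Q$ is a Lebesgue point of $w$ at which the derivative of $\mu_s$ with respect to Lebesgue measure vanishes. At such a point, $\mu(\chi_{x,t})\to w(x)$ for every density $\chi$ in $\mathbb R^n$. Choosing $\chi$ as in Lemma 4(ii), we obtain
$$w(x)=\langle B,\nabla F(x)\rangle\ge0$$
for almost every $x\in Q$. Hence $\mu\ge0$ on $Q$, which contradicts $P\cap Q\neq\emptyset$. □

**Proposition 6** *If $\Omega$ is connected, then $\partial_TF(\Omega)$ is unsplittable.*

*Proof* Consider a cover of $\partial_TF(\Omega)$ by pairwise disjoint open convex sets. Each $\partial_TF(x)$ is nonempty and connected, so it lies in exactly one member $U(x)$ of the cover. It suffices to show that $U(\cdot)$ is locally constant. We need two facts.

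(a) *If $U(\cdot)=U$ on an open ball $\Omega_1$ whose closure lies in $\Omega$, then $U(\cdot)=U$ on that closure.* Let $x$ be a boundary point of $\Omega_1$, and take a density $\chi$ in $\Omega_1-x$ as in Lemma 4(ii). For $0<t\le1$, the function $\chi_{x,t}$ is a density in $\Omega_1$. Lemma 5, applied on $\Omega_1$, gives $DF[\chi_{x,t}]\in cl\,U$. Passing to the limit, we see that $\partial_TF(x)$ meets $cl\,U$. Since $U(x)$ is open, it meets $U$, and hence equals $U$.

(b) *The set $\Omega$ is a countable union of relatively closed sets on each of which $U(\cdot)$ is constant.* Fix $x\in\Omega$. The set $\partial_TF(x)$ is the intersection of the sets $\{A:(Au)_i\le\beta\}$, over all triples $(i,u,\beta)$ with $u\in\mathbb Q^n$, $\beta\in\mathbb Q$ and $\beta>f_i'(x,u)$. Finitely many of these sets have a compact intersection. Hence there is a finite collection $T$ of such triples for which the intersection lies in $U(x)$.

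For $k\in\mathbb N$, let $\Omega_{T,k}$ be the set of $y\in\Omega$ such that
$$f_i(y+tu)-f_i(y)\le t\beta\quad\text{whenever }(i,u,\beta)\in T,\ 0<t\le1/k,\ y+tu\in\Omega.$$
This set is relatively closed, it contains $x$ for large $k$, and all its points satisfy $\partial_TF(y)\subseteq U(x)$. There are only countably many pairs $(T,k)$, so (b) follows.

Let $P$ be the relatively closed set of points at which $U(\cdot)$ is not locally constant, and suppose that $P\ne\emptyset$. By (b) and Baire's theorem, there are $z\in P$ and $\rho>0$ such that the closed ball with center $z$ and radius $2\rho$ lies in $\Omega$, and $U(\cdot)=U(z)$ on its intersection with $P$.

Let $x\notin P$ satisfy $\|x-z\|<\rho$, and let $y$ be a point of $P$ nearest to $x$. Then $\|y-z\|<2\rho$. The open ball with center $x$ and radius $\|y-x\|$ misses $P$, so $U(\cdot)$ is constant on it. By (a), $U(x)=U(y)=U(z)$. Thus $U(\cdot)$ is constant near $z$, a contradiction. □

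## 4 A Mean Value Theorem

Two more lemmas lead to the main result. The first places the mean slope in the convex hull of the derivatives, without taking a closure.

**Lemma 7** *Let $C\subseteq\mathbb R^n$ be compact and convex, with nonempty interior $\Omega$. Let $F:C\to\mathbb R^m$ be continuous on $C$ and tangentially convex on $\Omega$. Then $M_CF\in conv\,\partial_TF(\Omega\setminus Z)$ for every Lebesgue null set $Z$.*

*Proof* By enlarging $Z$, translating $C$ and subtracting a linear mapping from $F$, we may assume that $\nabla F$ exists on $\Omega\setminus Z$, that $0\in\Omega$ and that $M_CF=0$. Let $L$ be the linear span of the matrices $DF[\chi]$, with $\chi$ a density in $\Omega$. By Lemma 4(ii), $\nabla F(\Omega\setminus Z)\subseteq L$.

If the conclusion fails, separation in $L$ yields $B\in L\setminus\{0\}$ such that $\langle B,\nabla F\rangle\ge0$ on $\Omega\setminus Z$. Put $V:=B^\top F$. By Lemma 5, $\mu:=\operatorname{div}V\ge0$ on $\Omega$.

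Let $\zeta\in C_c^\infty(\Omega)$ satisfy $0\le\zeta\le1$, and take $s\in\,]0,1[$ with $\operatorname{supp}\zeta\subseteq sC$. Fine mollifications of $V$ have nonnegative divergence near $sC$. Applying the divergence theorem to them and passing to the limit, we obtain
$$0\le\mu(\zeta)\le s^{n-1}\int_{rbd\,C}\langle V(sx),\nu(x)\rangle\,d\mathcal H^{n-1}(x).$$
As $s\to1^-$, the right hand side tends to $\mathcal H^n(C)\langle B,M_CF\rangle=0$. Hence $\mu=0$, which means that $B$ is orthogonal to $L$. This contradicts $B\in L\setminus\{0\}$. □

The second lemma is the classical cone argument for Fenchel's theorem (see [8, 16]), with the observation that unsplittability is all it requires.

**Lemma 8** *Let $S\subseteq\mathbb R^r$ be unsplittable, $S_0\subseteq S$ and $0\in conv\,S_0$. Then $0\in conv\{y_1,\dots,y_r\}$ for some $y_1,\dots,y_{r-1}\in S_0$ and $y_r\in S$.*

*Proof* We may assume that $0$ is not a convex combination of $r$ points of $S_0$. By Carathéodory's theorem, $0=\sum_{j=0}^r\alpha_jv_j$, with all $\alpha_j>0$ and with $v_0,\dots,v_r\in S_0$ affinely independent. Every $y\in\mathbb R^r$ then has a unique expression
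$$y=\sum_{j=0}^r\ell_j(y)\,\alpha_jv_j,\qquad\sum_{j=0}^r\ell_j(y)=0,$$
and the $\ell_j$ are linear. The sets $U_j:=\{y:\ell_j(y)>\ell_i(y)\ \forall i\ne j\}$ are open, convex and pairwise disjoint, and $v_j\in U_j$. They therefore cannot cover $S$. So there is $y\in S$ for which $\beta:=\max_j\ell_j(y)$ is attained at least twice. In the equality
$$y+\sum_{j=0}^r(\beta-\ell_j(y))\,\alpha_jv_j=0,$$
the coefficients of the $v_j$ are nonnegative and at most $r-1$ of them are nonzero. It only remains to normalize. □

**Theorem 9** *Let $C\subseteq\mathbb R^n$ be a compact convex set of dimension $d\ge1$. Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ have finite continuous restrictions to $C$ and be tangentially convex on $ri\,C$, and set $F:=(f_1,\dots,f_m)$. Then, for every $r\ge1$ and every linear mapping $\Lambda:\mathbb R^{m\times n}\to\mathbb R^r$, there exist $c_1,\dots,c_r\in ri\,C$, $A_k\in\partial_TF(c_k)$ and $\lambda\in\Delta_r$ such that*
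$$\Lambda(M_CF)=\sum_{k=1}^r\lambda_k\,\Lambda(A_k\Pi_C).\tag{4}$$
*In particular, with $md$ points one can obtain*
$$M_CF=\sum_{k=1}^{md}\lambda_k\,A_k\Pi_C.\tag{5}$$
*In both cases, all the points but one can be chosen outside any prescribed $\mathcal H^d$-null set $Z$.*

*Proof* Take $x_0\in C$ and an $n\times d$ matrix $E$ with orthonormal columns such that $\Pi_C=EE^\top$. Define $\widehat F(y):=F(x_0+Ey)$ on $\widehat C:=\{y\in\mathbb R^d:x_0+Ey\in C\}$. For $x=x_0+Ey\in ri\,C$, the directional derivative at $y$ of the $i$-th component of $\widehat F$ is $u\mapsto f_i'(x,Eu)$. This is the support function of $E^\top\partial_Tf_i(x)$. Hence $\widehat F$ is tangentially convex on $int\,\widehat C$, with $\partial_T\widehat F(y)=\partial_TF(x)E$. Moreover, $M_CF=(M_{\widehat C}\widehat F)E^\top$ by Definition 2.

It follows that
$$S:=\{\Lambda(A\Pi_C-M_CF):A\in\partial_TF(ri\,C)\}\tag{6}$$
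is an affine image of $\partial_T\widehat F(int\,\widehat C)$. By Proposition 6, it is unsplittable. Define $S_0$ in the same way, with $ri\,C\setminus Z$ in place of $ri\,C$. Lemma 7, applied to $\widehat F$, gives $0\in conv\,S_0$. Lemma 8 now yields (4), with $c_1,\dots,c_{r-1}\notin Z$.

To obtain (5), take $\Lambda(A):=AE\in\mathbb R^{m\times d}$ and multiply (4) on the right by $E^\top$. □

For a segment, (1) turns (5) into the following statement.

**Corollary 10** *Let $a\ne b$. If $F=(f_1,\dots,f_m)$ has a finite continuous restriction to $[a,b]$ and is tangentially convex on $]a,b[$, then there exist $c_1,\dots,c_m\in\,]a,b[$, $A_k\in\partial_TF(c_k)$ and $\lambda\in\Delta_m$ such that*
$$F(b)-F(a)=\sum_{k=1}^m\lambda_k\,A_k(b-a).$$

For $m=1$, this gives [14, Theorem 6]. For differentiable curves, it gives McLeod's $m$-point formula with no continuity assumption on the derivative.

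The number of points in Theorem 9 is optimal, whatever the set $C$.

**Proposition 11** *Let $C$ be as in Theorem 9, and suppose that the linear mapping $A\mapsto\Lambda(A\Pi_C)$ has rank $r\ge1$. Then there is a $C^\infty$ mapping $F:\mathbb R^n\to\mathbb R^m$ for which no representation of the form (4) has fewer than $r$ terms. In particular, $md$ cannot be lowered in (5).*

*Proof* Let $X$ be the span of $C-C$. We first find a basis $u_1,\dots,u_d$ of $X$ such that each $\langle u_j,\cdot\rangle$ has a unique maximizer $x_j$ on $C$, and the $x_j$ are distinct. Almost every $u\in X$ has a unique maximizer, because the support function of $C$ is differentiable almost everywhere on $X$. Suppose that $j<d$ vectors have been chosen. Since $C\not\subseteq conv\{x_1,\dots,x_j\}$, the vectors $u\in X$ maximized at none of $x_1,\dots,x_j$ form a nonempty open subset of $X$. We pick $u_{j+1}$ in this subset, with a unique maximizer and outside the span of the preceding vectors.

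Choose $\epsilon>0$ so small that the caps $\{x\in C:\langle u_j,x-x_j\rangle\ge-\epsilon\}$ are pairwise disjoint and different from $C$. Take smooth, nondecreasing, nonconstant functions $h_1,\dots,h_m$ on $\mathbb R$ whose derivatives have pairwise disjoint supports in $]-\epsilon,0[$. By the rank assumption, there is a set $J$ of $r$ pairs $(i,j)$ for which the vectors $b_{ij}:=\Lambda(e_iu_j^\top)$ are linearly independent. Define
$$F(x):=\sum_{(i,j)\in J}h_i(\langle u_j,x-x_j\rangle)\,e_i.$$
At each $x\in C$, the vector $\Lambda(\nabla F(x)\Pi_C)$ is a nonnegative multiple of a single $b_{ij}$. Its average over $C$, which is $\Lambda(M_CF)$, has a positive coefficient on every $b_{ij}$. Hence at least $r$ points are needed. □

**Remark 12** Hanner and Rådström [8] extended Fenchel's theorem to compact sets all of whose one dimensional projections are intervals. Sets of derivatives need not be compact, and without compactness that condition is insufficient. For instance, consider the nonzero points of the plane with argument in
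$$[0,\pi/3[\ \cup\ [2\pi/3,\pi[\ \cup\ [4\pi/3,5\pi/3[.$$
This set meets every line, and the origin is a convex combination of three of its points but not of two. Thus the scalar Darboux property could not replace unsplittability in Lemma 8.

The next corollary is the Cauchy type theorem [14, Corollary 8], freed from the sign or differentiability condition required there.

**Corollary 13** *Let $a\ne b$, and let $f$ and $g$ have finite continuous restrictions to $[a,b]$ and be tangentially convex on $]a,b[$. Then there exist $c\in\,]a,b[$, $x^*\in\partial_Tf(c)$ and $y^*\in\partial_Tg(c)$ such that*
$$(f(b)-f(a))\langle y^*,b-a\rangle=(g(b)-g(a))\langle x^*,b-a\rangle.$$

*Proof* Apply Theorem 9 to $F=(f,g)$ and $C=[a,b]$, with $r=1$ and
$$\Lambda(A):=(f(b)-f(a))\,(A(b-a))_2-(g(b)-g(a))\,(A(b-a))_1.$$
By (1), $\Lambda(M_CF)=0$. □

## 5 Some Applications

The first application is a mean value equality for the flux of a vector field. For Fréchet differentiable fields on rectangular blocks, such an equality can be proved by subdivision; see Fadel, Sá Earp and Silva [6]. The following version covers, in particular, all continuous Gâteaux differentiable fields.

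**Proposition 14** *Let $C\subseteq\mathbb R^n$ be compact and convex with nonempty interior, and let $F:C\to\mathbb R^n$ be continuous on $C$ and tangentially convex on $int\,C$. Then there exist $c\in int\,C$ and $A\in\partial_TF(c)$ such that*
$$\int_{rbd\,C}\langle F,\nu\rangle\,d\mathcal H^{n-1}=\mathcal H^n(C)\operatorname{tr}A.$$

*Proof* Extend the components of $F$ by $+\infty$, and take $r=1$ and $\Lambda=\operatorname{tr}$ in Theorem 9. □

The second application places the points in different prescribed sets. It requires a colorful form of Lemma 8. Bárány and Karasev [2, Theorem 4.3] obtained the conclusion below when all the sets are compact and have intervals as their one dimensional projections. The proof given here adapts a known fact from tropical geometry: a positively weighted balanced fan of codimension one is the corner locus of a convex function [12, Chapter 3].

**Lemma 15** *Let $S_1,\dots,S_r\subseteq\mathbb R^r$ satisfy $0\in conv\,S_k$ for every $k$, and let $S_r$ be unsplittable. Then $0\in conv\{y_1,\dots,y_r\}$ for some $y_k\in S_k$.*

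*Proof* By Lemma 8, we may assume that $r\ge2$. For $k<r$, choose a nonempty finite family $X_k$ of positive multiples of elements of $S_k$, with sum zero. Let $\mathcal X$ be the family of linearly independent tuples $x=(x_1,\dots,x_{r-1})$ with $x_k\in X_k$.

Suppose that $\mathcal X$ is empty. By Rado's theorem on independent transversals [18], some $q$ of the families span a space of dimension less than $q$. Bárány's theorem [1] states that, in such a space, $q$ sets whose convex hulls contain $0$ have a transversal whose convex hull contains $0$. This proves the lemma in this case.

Now suppose that $\mathcal X$ is nonempty, and let $W$ be the union of the convex cones generated by its tuples. This is a closed set containing $0$. We claim that the components of $\mathbb R^r\setminus W$ are convex.

For a linearly independent $p$-tuple $x$, let $\mu_x$ be the image of Lebesgue measure on $\mathbb R_+^p$ under $s\mapsto\sum_ks_kx_k$. For $p=0$, this is the unit mass at $0$. If $\hat x_k$ denotes $x$ with $x_k$ omitted, then $\partial_{x_k}\mu_x=\mu_{\hat x_k}$ in the sense of distributions. For $u,z\in\mathbb R^r$, put
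$$H(u,z):=\sum_{x\in\mathcal X}\det(x,u)\det(x,z)\,\mu_x.$$
Cramer's rule gives
$$\det(x,u)\,w-\det(x,w)\,u=\sum_{k=1}^{r-1}(-1)^{k+r}\det(\hat x_k,u,w)\,x_k,$$
and therefore
$$\partial_wH(u,z)-\partial_uH(w,z)=\sum_{k=1}^{r-1}(-1)^{k+r}\sum_{x\in\mathcal X}\det(x,z)\det(\hat x_k,u,w)\,\mu_{\hat x_k}.$$
The right hand side vanishes. Indeed, for fixed $k$ and $\hat x_k$, the numbers $\det(x,z)$ add up to zero as $x_k$ runs over $X_k$, and dependent tuples contribute nothing.

Since $H$ is symmetric, two applications of the Poincaré lemma for distributions show that it is the Hessian of a distribution $h$. A distribution with positive semidefinite Hessian is a convex function [5], so $h$ is convex. The support of $H$ is $W$. On a component $U$ of $\mathbb R^r\setminus W$, the function $h$ therefore agrees with an affine function $\ell$, and $h\ge\ell$ everywhere. The interior of the convex set $\{h=\ell\}$ contains $U$ and misses $W$, so it equals $U$. This proves the claim.

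If the unsplittable set $-S_r$ missed $W$, it would lie in one of these convex components, which is impossible because $0\in conv(-S_r)$ and $0\in W$. Hence $y_r+\sum_{k<r}s_kx_k=0$ for some $y_r\in S_r$, $x\in\mathcal X$ and $s_k\ge0$. Normalizing gives the conclusion. □

**Proposition 16** *Let $F$ satisfy the assumptions of Theorem 9 on each of the compact convex sets $C_1,\dots,C_r$ of positive dimension, and let $\Lambda_1,\dots,\Lambda_r:\mathbb R^{m\times n}\to\mathbb R^r$ be linear. Then there exist $c_k\in ri\,C_k$, $A_k\in\partial_TF(c_k)$ and $\lambda\in\Delta_r$ such that*
$$\sum_{k=1}^r\lambda_k\,\Lambda_k(M_{C_k}F)=\sum_{k=1}^r\lambda_k\,\Lambda_k(A_k\Pi_{C_k}).$$
*In particular, when $r=m$ and $C_k=[a_k,b_k]$, one point can be chosen in each open segment so that*
$$\sum_{k=1}^m\lambda_k\,(F(b_k)-F(a_k))=\sum_{k=1}^m\lambda_k\,A_k(b_k-a_k).$$

*Proof* Define $S_k$ by (6), using $C_k$ and $\Lambda_k$. The proof of Theorem 9 shows that each $S_k$ is unsplittable and has $0$ in its convex hull, so Lemma 15 applies. For the last assertion, take $\Lambda_k(A):=A(b_k-a_k)$ and use (1). □
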